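# Finding One's Best Crowd Without Source Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

A user may train a predictor on the pooled data of any subset, or *crowd*, of $K$ sources, and would like to do as well as the best of the $2^K$ choices. We show that this takes a number of examples only logarithmic in $K$, for every learning algorithm and with no similarity between the user's labels and those of any source. Suppose the sources share a feature distribution and the user knows its own. Then $O(\log K/\varepsilon^2)$ examples per user suffice to match, to any fixed accuracy, every crowd whose performance survives the replacement of an $\varepsilon$ fraction of its data. The bound contains no dimension, and its order is optimal. For stable learners it gives vanishing excess risk relative to the best crowd in hindsight. We then drop robustness and knowledge of the feature distribution, and consider crowds that resemble the user only after pooling. For these we give an online algorithm that allows Markovian sources, and we determine the minimax regret for IID sources up to constant factors.

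## Introduction

A user whose data arrive slowly can often predict better by borrowing data from others, and a well-chosen subset of sources can outperform the whole population [9]. Liu and Liu [13] asked how a user can find this *best crowd* online. Following Crammer, Kearns and Wortman [7], they bound a crowd's error by the pairwise similarity of its members to the user, estimate these similarities state by state, and select the crowd that minimizes the bound.

The crowd with the best bound need not be the crowd that predicts best. Members may have large biases that cancel, and a crowd with quite different labels may still train an excellent predictor for the user. Estimating similarity also needs more data as the state space grows, which is when borrowing matters most. One can instead validate every crowd's predictor on the user's own labels, but the standard guarantee for this needs order $K$ labels.

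Later work leaves this gap open. Mansour et al. [14] compete with the best mixture of sources at a price of about $\sqrt{K/n_0}$ for $n_0$ user labels, and show that this is necessary for unrestricted sources. Wegel et al. [18] refine $K$ to a covering number when the source risks are known exactly. In parameter estimation, the penalty of Blanchard et al. [1] grows with the dimension, and the general method of Chakraborty and Maity [4] pays the smaller of the dimension and the logarithm of the number of subsets. Christiano [6] obtains a logarithmic overhead on average over users who share a good expert. Hanneke and Kpotufe [10] and Hanneke and Xu [11] show that oracle rates cannot in general be attained adaptively, so some price must be paid.

We show that the price can be logarithmic in $K$ and free of dimension, even when no source resembles the user. The main result (Theorem 1) treats the learner as a black box and asks only that the crowd's performance be robust to small edits of its data. Theorem 6 shows that its sample complexity is optimal at constant accuracy, and that robustness cannot simply be dropped. Theorems 7 and 8 replace robustness by closeness of the crowd's *pooled* distribution to the user's. To our knowledge, Theorem 1 is the first guarantee of this order for arbitrary learners without a similarity assumption. The results are statistical: the algorithms use the data of all sources and are not computationally efficient. Proofs are in the Appendices.

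## Problem Formulation

### Learning with multiple data sources

There are $K\ge2$ sources and a user, who has index $0$. Examples $z=(x,y)$ lie in a finite set $\mathcal Z=\mathcal X\times\mathcal Y$. None of our bounds depends on $|\mathcal X|$. The streams $z_i(1),z_i(2),\dots$ for $0\le i\le K$ are mutually independent. Unless stated otherwise, stream $i$ is IID with unknown law $P_i$. A predictor $f$ has loss $\mathcal L(f,z)\in[0,1]$ and risk $r(f)=\mathbb E_{z\sim P_0}\mathcal L(f,z)$. The risk of a randomized predictor is averaged over its randomization.

A crowd is a nonempty set $S\subseteq\{1,\dots,K\}$, with pooled law $P_S=|S|^{-1}\sum_{i\in S}P_i$. Let $D_S(t)$ be the multiset consisting of the first $t$ examples of each member. A *learner* $\mathcal A$ is any map from multisets of examples to predictors, and the crowd's predictor is
$$f_S(t)=\mathcal A(D_S(t)).$$
At time $t$ the user holds $t$ examples from each source and $n_0$ of its own. In the online setting $n_0=t$. These $n_0$ examples are used only for selection, and any further data of the user can be listed as another source. The notation $O(\cdot)$ hides absolute constants.

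### Robustness and spread

For multisets $D,D'$ of equal size, let $d(D,D')$ be the smallest fraction of examples that must be replaced to turn $D$ into $D'$. The *$\varepsilon$-robust risk* of a crowd is
$$r^\varepsilon_S(t)=\max\{r(\mathcal A(D)):\ d(D,D_S(t))\le\varepsilon\}.$$
Thus $r_S^0(t)$ is the actual risk of $f_S(t)$.

The *spread* of the sources is
$$\Gamma=\min_U\max_{1\le i\le K}\sum_z\frac{P_i(z)^2}{U(z)},$$
where $U$ ranges over distributions on $\mathcal Z$. It does not involve the user, and always $1\le\Gamma\le K$. If the sources share a feature distribution, pairing that distribution with uniform labels shows that $\Gamma\le|\mathcal Y|$. In particular, **for shared features and binary labels, $\Gamma\le2$ however the sources label their data.**

## Solution without Similarity

In this section the user knows its own feature distribution $\mu$, which amounts to having free unlabeled data. Let $\nu$ be the product of $\mu$ and the uniform distribution on $\mathcal Y$. Norms and inner products are those of $L^2(\nu)$. Represent a predictor by its loss vector $\ell_f=\mathcal L(f,\cdot)$. With $h=dP_0/d\nu$,
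$$r(f)=\langle \ell_f,h\rangle,\qquad \|h\|\le\sqrt{|\mathcal Y|}.$$
Convex combinations of loss vectors correspond to randomized predictors.

### A shortlisting algorithm

As in semi-verified learning [5], we build a short list without the user's labels and then let those labels choose from it. Maurey's sampling argument [16] shows that the laws $P_S$ fall into far fewer than $2^K$ clusters. There are two obstacles to using this fact. The clusters cannot be learned, since $t$ may be tiny compared with $|\mathcal X|$. Moreover, the predictors need not cluster at all: a high-variance learner produces very different predictors even from identical sources. We therefore test whether the difference between two crowds' predictors is *reproducible*.

**Smoothing the learner.** For $s\ge0$, let $w_s(D)$ be the point of minimum norm in
$$\mathcal C_s(D)=\operatorname{conv}\{\ell_{\mathcal A(D')}:d(D,D')\le s\},$$
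and put
$$\psi_\varepsilon(D)=\frac1\varepsilon\int_0^\varepsilon w_s(D)\,ds. \tag{1}$$

**Comparing two crowds.** Fix a map $\psi$ from multisets to loss vectors, and distinct crowds $S,S'$ of equal size. Let $G=S\setminus S'$ and $G'=S'\setminus S$. Write $G(a,b]$ for the examples of the members of $G$ in rounds $a+1,\dots,b$. The multisets
$$D(a)=(S\cap S')(0,t]\ \cup\ G'(0,a]\ \cup\ G(a,t]$$
lead from $D(0)=D_S(t)$ to $D(t)=D_{S'}(t)$. Starting at $a_0=1$, take steps
$$s_j=\min\{a_j,\lfloor (t-a_j)/2\rfloor\},\qquad a_{j+1}=a_j+s_j,$$
until $t-1$ is reached. For $(a,s)=(a_j,s_j)$, let $B_j$ be $D(a)$ with $G(a,a+s]$ removed, and define
$$\begin{aligned}
\Delta_j&=\psi\big(B_j\cup G(a,a+s]\big)-\psi\big(B_j\cup G'(a,a+s]\big),\\
\Delta_j'&=\psi\big(B_j\cup G(a-s,a]\big)-\psi\big(B_j\cup G'(a+s,a+2s]\big).
\end{aligned}$$
Here $\Delta_j=\psi(D(a_j))-\psi(D(a_{j+1}))$, and $\Delta_j'$ repeats that step on examples it leaves unused. The step sizes ensure that such examples exist, so no source data is withheld from training. Set $\kappa(S,S)=0$ and
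$$\kappa(S,S')=\sum_j\sqrt{\max\{\langle\Delta_j,\Delta_j'\rangle,0\}}. \tag{2}$$

**Algorithm 1** `Shortlist` (time $t\ge2$, confidence $\delta\in(0,1)$, $L=\ln(Kt/\delta)$)

1. For each $\varepsilon\in\{1,\frac12,\dots,\frac1t\}$, compute $\kappa$ with $\psi=\psi_\varepsilon$.
2. For each such $\varepsilon$, each $k\le K$ and each $1\le m\le n_0$, choose a list of at most $K^m$ crowds of size $k$ that minimizes $\max_{|S|=k}\min_{S'\in\text{list}}\kappa(S,S')$.
3. Score each listed $\psi_\varepsilon(D_{S'}(t))$ by its average loss on the user's examples plus $\sqrt{2mL/n_0}$.
4. Output the randomized predictor $\hat f$ with the lowest score.

### Upper bounding the learning error

**Theorem 1.** *For every learner and all $P_0,\dots,P_K$, with probability at least $1-\delta$, the following holds for every crowd $S$ and every $\varepsilon\in(0,1]$:*
$$r(\hat f)\le r_S^\varepsilon(t)+\sqrt{|\mathcal Y|}\cdot O\!\left(\Big(\frac{\Gamma L}{\varepsilon^2n_0}\Big)^{1/6}+\Big(\frac{L}{\varepsilon^2t}\Big)^{1/8}\right). \tag{3}$$

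**Main steps in the proof.** Call a map $\psi$ into $[0,1]$-valued vectors *$\Lambda$-steady* if
$$\|\psi(D)-\psi(D')\|^2\le\Lambda\, d(D,D')$$
whenever $|D|=|D'|$. The first step makes any learner steady without exceeding its robust risk. It uses strong convexity, as the stability analysis of regularization does [2].

**Lemma 2.** *The map $\psi_\varepsilon$ is $(4/\varepsilon)$-steady, and $\langle\psi_\varepsilon(D_S(t)),h\rangle\le r_S^\varepsilon(t)$.*

The second step shows that $\kappa$ controls the difference in the user's risk, and is itself controlled by the distance between the pooled laws. Estimating a squared mean from two independent copies is standard (see, e.g., [1]). The path above supplies these copies for a nonlinear learner that already uses all of its crowd's data.

**Lemma 3.** *Let $\psi$ be $\Lambda$-steady, and suppose $\omega=(\Lambda^2L/t)^{1/8}\le1$. With probability at least $1-\delta/(3t)$, all crowds $S,S'$ of equal size satisfy*
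$$|\langle\psi(D_S(t))-\psi(D_{S'}(t)),h\rangle|\le\|h\|\,\big(\kappa(S,S')+202\,\omega\big), \tag{4}$$
$$\kappa(S,S')\le25\sqrt{\Lambda\,\mathrm{TV}(P_S,P_{S'})}+100\,\omega. \tag{5}$$

By (5), a short list of small $\kappa$-radius exists. By (4), any such list serves the user, whether or not it recovers the true clusters.

**Properties of the error bound.** In the next two statements $n_0=t$, $|\mathcal Y|$ is constant, and we work on the event of Theorem 1.

**Corollary 4 (best crowd in hindsight).** *Suppose replacing one of $n$ training examples changes $r(\mathcal A(D))$ by at most $\Lambda/n$, where $\Lambda\ge1$. Then*
$$r(\hat f)\le\min_S r(f_S(t))+O\big((\Lambda^2\Gamma L/t)^{1/10}\big).$$

Indeed $r_S^\varepsilon\le r_S^0+\Lambda\varepsilon$, and we take $\varepsilon=\Lambda^{-1}(\Lambda^2\Gamma L/t)^{1/10}$. The hypothesis allows high variance. For binary labels and squared loss, it holds with $\Lambda=2$, on any number of states, for the histogram rule $\frac12+\sum_{j:x_j=x}(y_j-\frac12)/(n\mu(x))$ clipped to $[0,1]$.

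**Corollary 5 (empirical risk minimization).** *Let $\mathcal A$ minimize empirical loss over a class $\mathcal F$. Let $e_S$ be the supremum over $\mathcal F$ of the gap between empirical loss on $D_S(t)$ and risk under $P_S$. Let $\mathrm{disc}_S$ be the supremum of the gap between the risks under $P_S$ and $P_0$. Then*
$$r(\hat f)\le\inf_{f\in\mathcal F}r(f)+2\min_S(\mathrm{disc}_S+e_S)+O\big((\Gamma L/t)^{1/10}\big).$$

Editing the data changes each empirical loss by at most $\varepsilon$. Hence $r_S^\varepsilon\le\inf_{\mathcal F}r+2(\mathrm{disc}_S+e_S+\varepsilon)$, and we take $\varepsilon=(\Gamma L/t)^{1/10}$. This is the benchmark of [14] for equally weighted subsets, with $\Gamma\log K$ in place of $K$ in the number of labels needed for fixed accuracy. Note that $\mathrm{disc}_S$ can vanish while every member of $S$ is far from the user.

## Overhead of Finding the Crowd

Theorem 1 asks for order $\Gamma\log K/\varepsilon^2$ examples from the user and order $\log K/\varepsilon^2$ from each source. Each requirement is necessary, even when the other kind of data is plentiful.

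**Theorem 6.** *There are absolute constants $c,c'>0$ with the following property. Let $0<\varepsilon\le1/512$, $\Gamma_0\ge2$ and $K\ge(\Gamma_0/\varepsilon)^{c'}$. Suppose that either*

- *(a) $n_0\le c\,\Gamma_0\ln K/\varepsilon^2$, with $t$ arbitrary, or*
- *(b) $t\le c\ln K/\varepsilon^2$ and $n_0\le K^{1/5}$.*

*Then there are a feature distribution $\mu$ and a finite class of binary classifiers such that, with $\mathcal A$ minimizing empirical 0–1 loss over this class, every algorithm has an instance with $\Gamma\le\Gamma_0$ and*
$$\mathbb E\,r(\hat f)\ge\mathbb E\min_Sr_S^\varepsilon(t)+\tfrac1{32}.$$
*In case (b), every source has feature distribution $\mu$.*

For $n_0=t$, binary labels, small constant accuracy and $K$ in this range, the sample complexity is therefore
$$\Theta\big(\Gamma\log K/\varepsilon^2\big).$$
Taking $\varepsilon$ to be a small negative power of $K$ shows that, without robustness, a power of $K$ examples can be necessary even with shared features.

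## A Committee-based Online Algorithm

We now allow brittle learners, an unknown feature distribution and Markovian data. In exchange we compare the user with the crowd's pooled law. Put
$$b_S=H^2(P_0,P_S),\qquad v_S=\frac1{|S|}\sum_{i\in S}\chi^2(P_i\|P_S),\qquad L_k=\ln\frac{eK}k,$$
where $H^2(P,Q)=\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$. We call $b_S$ the crowd's *bias* and $v_S$ its *diversity*. Shared features imply $v_S\le|\mathcal Y|-1$.

In this section labels and predictions lie in $[0,1]$ and the loss is squared. Each stream is a Markov chain on $\mathcal Z$ with stationary law $P_i$. Fix a horizon $T$. We are given $\tau$ such that, from any state, each chain is within total variation $1/T$ of stationarity after $\tau$ steps. For IID streams $\tau=1$. The algorithm outputs $\hat f(t)$ after round $t$, and its regret against $S$ is
$$R_S(T)=\sum_{t=1}^T\big[r(\hat f(t))-r(f_S(t))\big].$$

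### The algorithm

No single member of a diverse crowd can stand in for the user, but a small random *committee* of members can. We give each committee a predictor, and make these predictors compete, on average, with that of any crowd from which the committees are drawn. The user then only has to find a good committee.

The updates are multiplicative bets [3]. They extend specialists [8], and their use for sets of users [6, 12], from single members to overlapping committees. For predictors $p,f$, define
$$a(p,f;z)=\tfrac1{32}\,(p(x)-y)(p(x)-f(x)).$$

**Algorithm 2** `Committees`

Run $\tau$ separate copies, one for each residue of $t$ modulo $\tau$. Predict arbitrarily for $t\le\tau$.

*Initialization.* Each pair $(S,m)$ with $1\le m\le k=|S|$ has wealth $W_{S,m}=2^{-k-m}/\binom Kk$ and stake $\lambda_{S,m}=1/\binom{k-1}{m-1}$. Each nonempty set $C$ of sources supplies two advisers, each with wealth $2^{-|C|-1}/\binom K{|C|}$.

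*Round $t>\tau$.*

1. Visit the sources in uniformly random order. On reaching $i$, call $C$ *due* if $i$ is its first visited member. For each due $C$, let $g_C(t)$ be the average of $f_S(t-\tau)$ over $S\supseteq C$, with weights proportional to $W_{S,|C|}\lambda_{S,|C|}$.
2. Before visiting the next source, multiply each $W_{S,m}$ by
$$1+\lambda_{S,m}\sum_{C\subseteq S\text{ due},\ |C|=m}a\big(g_C(t),f_S(t-\tau);z_i(t)\big).$$
3. After all visits, the two advisers of $C$ propose $g_C(t)$ and $f_C(t-\tau)$. Output the wealth-weighted average $\hat f(t)$ of all proposals.
4. When $z_0(t+\tau)$ arrives, multiply the wealth of an adviser who proposed $f$ by $1+a(\hat f(t),f;z_0(t+\tau))$.

### Performance of `Committees`

**Theorem 7.** *For every learner, with probability at least $1-\delta$, every crowd $S$ of any size $k$ satisfies*
$$R_S(T)=O\!\left(\min\Big\{k\tau L_k,\ \tau L_k+Tb_S+\sqrt{v_S\,\tau L_kT}\Big\}+\tau\ln\frac{2\tau}\delta\right).$$

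**Theorem 8.** *Let $k\ge1920$, $K\ge4k$, $T\ge1$ and $b,v\ge0$. There is a least-squares learner over a finite class such that, for every algorithm, some IID instance has a crowd $S$ of size $k$ with $b_S\le b$, $v_S\le v$ and*
$$\mathbb E R_S(T)\ge c\,\min\Big\{T,\ kL_k,\ L_k+Tb+\sqrt{vL_kT}\Big\},$$
*where $c>0$ is absolute.*

Notes on the bounds:

- Regret never exceeds $T$, so for IID sources the two theorems match in all of $K,k,T,b,v$. The algorithm needs none of $k,b,v$.
- With shared features and a fixed label set, an unbiased IID crowd is matched with regret $O(\sqrt{T\log K})$, however much its members disagree with the user. This is the rate of convex aggregation of $K$ *known* functions [17], although here the source laws are unknown and the learner is arbitrary.

## Conclusion

A user does not need similar sources in order to find its best crowd. A logarithmic number of examples suffices if the crowd's performance is robust, or if the crowd is representative after pooling, provided the spread or diversity is bounded. With neither property the task can take polynomially many examples. We do not claim that the exponents $1/6$ and $1/8$ in (3) are optimal. Efficient implementations, a Markovian version of Theorem 1, and versions that charge for data remain open.

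## Appendices

### Proof of Lemma 2

The risk bound holds because $\psi_\varepsilon(D)\in\mathcal C_\varepsilon(D)$.

Let $a=d(D,D')$, and let $N_s(D)=\|w_s(D)\|^2\in[0,1]$, which is nonincreasing in $s$. If $w$ is the minimum-norm point of a convex set containing $u$, then $\|u-w\|^2\le\|u\|^2-\|w\|^2$. Both $w_s(D)$ and $w_s(D')$ lie in $\mathcal C_{s+a}(D)$, so
$$\|w_s(D)-w_s(D')\|^2\le2\big[N_s(D)+N_s(D')-2N_{s+a}(D)\big].$$
Averaging with the same inequality for $D$ and $D'$ exchanged gives
$$\|w_s(D)-w_s(D')\|^2\le2[N_s(D)-N_{s+a}(D)]+2[N_s(D')-N_{s+a}(D')].$$
For either multiset,
$$\int_0^\varepsilon(N_s-N_{s+a})\,ds=\int_0^aN_s\,ds-\int_\varepsilon^{\varepsilon+a}N_s\,ds\le a.$$
Jensen's inequality now gives $\|\psi_\varepsilon(D)-\psi_\varepsilon(D')\|^2\le4a/\varepsilon$. □

### Proof of Lemma 3

We use McDiarmid's inequality [15]. If a function of $N$ independent variables changes by at most $1$ when one variable changes, then each one-sided deviation of size $x$ from its mean has probability at most $e^{-2x^2/N}$.

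**Lemma 9.** *Let $F$ be a function of $N$ independent variables that changes by at most $c\sqrt l$ when any $l$ of them change. For $\lambda\ge1$, with probability at least $1-2e^{-\lambda}$,*
$$|F-\mathbb EF|\le2c(N\lambda)^{1/4}.$$

*Proof.* Let $M$ be a median of $F$, and let $\rho$ be the Hamming distance to $\{F\le M\}$. Since $\Pr(\rho=0)\ge\frac12$, McDiarmid's inequality gives $\mathbb E\rho\le\sqrt{N\ln2/2}$. It then gives $\Pr(\rho>\sqrt{2N\lambda})\le e^{-\lambda}$. Also $F-M\le c\sqrt\rho$. The same argument applies to $M-F$. Hence $|\mathbb EF-M|\le c(N\ln2/2)^{1/4}$, and $|F-M|\le c(2N\lambda)^{1/4}$ with the stated probability. Add the two bounds. □

**Step sizes.** The steps double as long as $s_j=a_j$. Afterwards $t-1-a_j$ at least halves at each step, and it bounds $s_j$. Therefore
$$\sum_j(s_j/t)^{1/8}\le\frac2{1-2^{-1/8}}\le25. \tag{6}$$
Put $\omega_j=\omega(s_j/t)^{1/8}\le1$, so that $\sum_j\omega_j\le25\omega$.

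**Concentration.** Fix distinct $S,S'$ of size $k$ and a step $j$, and let $n=kt$. The four blocks added to $B_j$ involve disjoint (source, round) pairs, none of which occurs in $B_j$. Given $B_j$, the vectors $\Delta_j$ and $\Delta_j'$ are therefore independent and identically distributed. Call their conditional mean $J_j$.

The statistics $\langle\Delta_j,h\rangle$ and $\langle\Delta_j,\Delta'_j\rangle$ depend on at most $2ks_j$ and $4ks_j$ further examples, respectively. Use steadiness and $\|\Delta_j\|,\|\Delta_j'\|\le1$. Changing $l$ examples changes the first statistic by at most $\|h\|\sqrt{2\Lambda l/n}$, and the second by at most $2\sqrt{\Lambda l/n}$. Lemma 9 with $\lambda=4kL$ gives
$$|\langle\Delta_j-J_j,h\rangle|\le5\|h\|\omega_j^2,\qquad\big|\langle\Delta_j,\Delta_j'\rangle-\|J_j\|^2\big|\le8\omega_j^2. \tag{7}$$
There are at most $t$ steps and at most $K^{2k}$ pairs of size $k$. The total failure probability is at most
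$$4t\sum_{k\ge1}K^{2k}e^{-4kL}\le\frac{4\delta}{3t^3}\le\frac\delta{3t}.$$
Assume from now on that (7) always holds. Its second part implies
$$\Big|\kappa(S,S')-\sum_j\|J_j\|\Big|\le\sqrt8\sum_j\omega_j\le75\omega. \tag{8}$$

**Proof of (4).** The difference $\psi(D(0))-\psi(D(t))$ equals $\sum_j\Delta_j$ plus the two end steps, from $0$ to $1$ and from $t-1$ to $t$. Each end step has norm at most $\sqrt{\Lambda/t}\le\omega$. By (7), the left side of (4) is at most
$$\|h\|\Big(\sum_j\|J_j\|+125\omega+2\omega\Big).$$
Now apply (8).

**Proof of (5).** Write $s=s_j$ and $g=|G|=|G'|$. The mean $J_j$ depends only on $B_j$ and on the separate laws of the two added multisets. We may therefore couple these multisets as we like.

Generate $gs$ IID examples from $P_G$ by first drawing their source indices. Each source is drawn a binomial number of times, with mean $s$ and variance at most $s$. This multiset can thus be coupled with one containing exactly $s$ examples per member, using at most $g\sqrt s/2$ replacements in expectation. The same holds for $G'$. The two IID multisets can be coupled using
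$$gs\,\mathrm{TV}(P_G,P_{G'})=ks\,\mathrm{TV}(P_S,P_{S'})$$
replacements in expectation. Compose the three couplings, divide by $n=kt$, and apply steadiness and Jensen's inequality:
$$\|J_j\|\le\sqrt{\Lambda\frac st\,\mathrm{TV}(P_S,P_{S'})}+\sqrt{\frac{\Lambda\sqrt s}t}.$$
The last term is at most $\omega_j^2\le\omega_j$. Summing with (6) and applying (8) proves (5). □

### Proof of Theorem 1

Apply Lemma 3 to every grid value of $\varepsilon$ for which $\omega\le1$, with $\Lambda=4/\varepsilon$. This fails with probability at most $\delta/3$.

The lists are independent of the user's examples. By Hoeffding's inequality, every listed predictor has empirical loss within $\sqrt{2mL/n_0}$ of its risk, except with probability
$$\sum_{m\ge1}2tK^{m+1}e^{-4mL}\le\delta/8.$$
Work outside both failure events. Then $r(\hat f)$ exceeds the risk of any predictor on a list with parameter $m$ by at most $2\sqrt{2mL/n_0}$.

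Fix $S$ and $\varepsilon$, and let $k=|S|$. The bound (3) is trivial for $\varepsilon<1/t$. Otherwise round $\varepsilon$ down to the grid, which loses at most a factor $2$ and cannot increase $r_S^\varepsilon(t)$. We may also assume $\omega\le1$ and $\Lambda^2\Gamma L\le n_0$, since (3) is otherwise trivial.

Let $U$ attain the minimum defining $\Gamma$. For any crowd $S''$, draw $m$ members with replacement, and let $\bar P$ be the average of their laws. By Cauchy–Schwarz,
$$\mathbb E\Big(\sum_z|\bar P(z)-P_{S''}(z)|\Big)^2\le\mathbb E\sum_z\frac{(\bar P(z)-P_{S''}(z))^2}{U(z)}\le\frac\Gamma m.$$
So every pooled law is within total variation $\frac12\sqrt{\Gamma/m}$ of one of at most $K^m$ averages. The crowds of size $k$ thus split into at most $K^m$ classes of diameter at most $\sqrt{\Gamma/m}$. By (5), taking one crowd from each class gives a list of $\kappa$-radius at most $25(\Lambda^2\Gamma/m)^{1/4}+100\omega$. The algorithm's list has no larger radius. By (4) and Lemma 2,
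$$r(\hat f)\le r_S^\varepsilon(t)+\sqrt{|\mathcal Y|}\Big[25\Big(\frac{\Lambda^2\Gamma}m\Big)^{1/4}+302\,\omega\Big]+2\sqrt{\frac{2mL}{n_0}}.$$
Taking $m=\lceil(\Lambda^2\Gamma)^{1/3}(n_0/L)^{2/3}\rceil\le n_0$ gives (3). □

### Proof of Theorem 7

Write $\mathbb E_s$ for expectation conditional on the history before step $s$.

**Lemma 10.** *Finitely many bettors start with wealths $\pi_e>0$ summing to at most $1$. At step $s$ the wealth of $e$ is multiplied by $1+A_{e,s}$, and total wealth is unchanged. Suppose the adapted variables $A_{e,s},B_{e,s},V_{e,s}$ satisfy*
$$\mathbb E_sA=\mathbb E_sB,\qquad\mathbb E_sA^2\le\mathbb E_sV,\qquad|A|\le\tfrac1{16},\qquad B^2\le V\le\tfrac1{256}.$$
*Then, with probability at least $1-\delta$, for every $n$ and every nonempty group $\mathcal G$ of bettors,*
$$\sum_{e\in\mathcal G}\frac{\pi_e}{\pi(\mathcal G)}\sum_{s\le n}(B_{e,s}-8V_{e,s})\le2\ln\frac1{\pi(\mathcal G)}+\ln\frac1\delta.$$

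*Proof.* Let $Y=B-8V-A+A^2$. Then $Y\le1$ and $\mathbb E_sY\le-7\mathbb E_sV$. Also $Y^2\le4.5V+2.5A^2$, so $\mathbb E_sY^2\le7\mathbb E_sV$. Since $e^Y\le1+Y+Y^2$, we get $\mathbb E_se^Y\le1$. As $\ln(1+A)\ge A-A^2$, the process
$$\sum_e\pi_e\exp\sum_{s\le n}\big[B_{e,s}-8V_{e,s}-\ln(1+A_{e,s})\big]$$
is a nonnegative supermartingale. By Ville's maximal inequality, it never exceeds $1/\delta$ with probability at least $1-\delta$. Conservation of wealth gives $\sum_e\pi_e\exp\sum_{s\le n}\ln(1+A_{e,s})\le1$. Restrict both sums to $\mathcal G$, apply Jensen's inequality to each, and add. □

Fix one copy of the algorithm. Let $Q_i$ be the law of $z_i(t)$ given all data up to time $t-\tau$, and let $Q_C$ be its average over $i\in C$. The streams are independent, so visiting other sources in round $t$ does not change $Q_i$. Also $\mathrm{TV}(Q_C,P_C)\le1/T$. We write $P[\cdot]$ for expectation under $P$, and put $N_m=6mL_k+\ln(2\tau/\delta)$.

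For predictors $p,f$, let $u=(p-y)^2-(f-y)^2$. Then $64a=u+(p-f)^2$, and both $|64a|$ and $|u|$ are at most $2|p-f|$. Hence
$$64(a-8a^2)\ge u+\tfrac12(p-f)^2\ge u+\tfrac18u^2. \tag{9}$$

**Committees against crowds.** Treat each visit to a source as a step. Total wealth is conserved, because $\sum_{S\supseteq C}W_{S,|C|}\lambda_{S,|C|}(g_C-f_S)=0$ for each due $C$.

Fix $(S,m)$, write $\lambda=\lambda_{S,m}$, and let $a_C=a(g_C,f_S(t-\tau);\cdot)$. With sums over the due $m$-subsets of $S$, set
$$A=\lambda\sum a_C(z_i(t)),\qquad B=\lambda\sum Q_C[a_C],\qquad V=\lambda\sum Q_C[a_C^2].$$
Let $\mathcal U$ be the set of sources not yet visited. For $C\subseteq\mathcal U$, the value that $g_C$ would take at this step does not depend on which source comes next. Summing over $m$-subsets,
$$\mathbb E_sA=\frac\lambda{|\mathcal U|}\sum_{C\subseteq S\cap\mathcal U}\ \sum_{i\in C}Q_i[a_C]=\frac\lambda{|\mathcal U|}\sum_{C\subseteq S\cap\mathcal U}m\,Q_C[a_C]=\mathbb E_sB.$$
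At most $1/\lambda$ of these subsets are due at once. This gives $|A|\le\frac1{16}$, $B^2\le V\le\frac1{256}$ and $A^2\le\lambda\sum a_C^2(z_i(t))$. The same computation as above then gives $\mathbb E_sA^2\le\mathbb E_sV$.

Each committee is due exactly once per round, and $\lambda\binom km=k/m$. The initial wealth of $(S,m)$ is at least $e^{-3kL_k}$. Apply Lemma 10 to single bettors with confidence $\delta/(2\tau)$, and use (9). For all $(S,m)$,
$$\sum_t\operatorname{avg}_C\,Q_C\big[u_C+\tfrac18u_C^2\big]\le64N_m. \tag{10}$$
Here $t$ runs over the copy's rounds, $C$ runs over the $m$-subsets of $S$, and $u_C$ is the loss of $g_C(t)$ minus that of $f_S(t-\tau)$. Replacing $Q_C$ by $P_C$ costs at most $2/T$ per round.

**Transfer to the user.** Let $H=H(P_0,P_C)$, and write
$$P_0-P_C=(\sqrt{P_0}-\sqrt{P_C})^2+2\sqrt{P_C}(\sqrt{P_0}-\sqrt{P_C}).$$
For $|u|\le1$, Cauchy–Schwarz gives
$$P_0[u]\le P_C[u]+H^2+2H\sqrt{P_C[u^2]}\le P_C\big[u+\tfrac18u^2\big]+9H^2. \tag{11}$$
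The variance bound for sampling without replacement gives $\operatorname{avg}_C\chi^2(P_C\|P_S)\le v_S/m$. Since $H$ is a metric and $H^2\le\chi^2$,
$$\operatorname{avg}_CH^2(P_0,P_C)\le2b_S+2v_S/m. \tag{12}$$

**The user against its advisers.** The advisers' total wealth is also conserved. Apply Lemma 10 with confidence $\delta/(2\tau)$, $B=\mathbb E_sA$ and $V=\mathbb E_sA^2$. The advisers proposing $g_C$, for the $m$-subsets $C$ of $S$, have equal initial wealths that total
$$2^{-m-1}\binom km\Big/\binom Km\ge e^{-3mL_k}.$$
By (9), $\sum_t[r(\hat f(t))-\operatorname{avg}_Cr(g_C(t))]$ is at most $64N_m$, plus $2/T$ per round. Likewise, the single adviser proposing $f_S$ bounds $\sum_t[r(\hat f(t))-r(f_S(t-\tau))]$ by $64N_k$, plus $2/T$ per round.

Sum over the $\tau$ copies, whose failure probabilities total at most $\delta$. The first $\tau$ rounds cost at most $\tau$, and $\sum_{\tau<t\le T}r(f_S(t-\tau))\le\sum_{t\le T}r(f_S(t))$. Together with (10)–(12), this yields
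$$R_S(T)\le\tau+4+128\tau N_m+18T\Big(b_S+\frac{v_S}m\Big)\quad(1\le m\le k),$$
$$R_S(T)\le\tau+2+64\tau N_k.$$
Take $m=\max\{1,\lceil\sqrt{v_ST/(\tau L_k)}\rceil\}$. If this exceeds $k$, then $k\tau L_k\le\sqrt{v_S\tau L_kT}$, and the second bound suffices. □

### Two hard populations

Write $[q]=\{1,\dots,q\}$, with $q\ge2$. Features are $x=(j,\sigma)\in[m]\times\{\pm1\}^q$ and labels are $y\in\{0,1\}$. Put $\tilde y=2y-1$, and let $U$ be uniform on $\mathcal Z$. All densities below are relative to $U$. For $\theta\in[q]^m$, let $\phi_\theta(j,\sigma)=\sigma_{\theta_j}$, and let $P_\theta^\gamma$ have density $1+\gamma\tilde y\phi_\theta(x)$. Draw $\theta$ uniformly and put $M=m\ln q$.

We bound the mutual information between $\theta$ and the data by the divergence of the data's conditional law from a product of copies of $U$. Each user example from $P_\theta^\gamma$ contributes at most $\chi^2(P_\theta^\gamma\|U)=\gamma^2$.

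**Lemma 11.** *Suppose $P_0=P_\theta^\gamma$, and the data have mutual information at most $M/6$ with $\theta$. Then any predictor built from the data has expected excess squared risk at least $\gamma^2/16$. If $\gamma=1$, any classifier built from the data has expected 0–1 risk at least $1/16$.*

*Proof.* Let $s$ be the average over $j$ of the optimal probability of guessing $\theta_j$. The coordinates of $\theta$ are independent, so Fano's inequality and convexity give $\mathrm{kl}(s,1/q)\le\frac16\ln q$. Here $\mathrm{kl}$ is binary relative entropy. We have $\mathrm{kl}(\frac34,\frac1q)>\frac16\ln q$: this is a direct check for $q=2$, and for $q\ge3$ it follows from $\mathrm{kl}(\frac34,\frac1q)\ge\frac34\ln q-0.57$. Hence $s\le\frac34$.

The coordinates of $\sigma$ are orthonormal, so the posterior mean $\bar\phi$ of $\phi_\theta$ satisfies $\mathbb E\bar\phi^2\le s$. The Bayes excess squared risk is $\frac{\gamma^2}4(1-\mathbb E\bar\phi^2)\ge\gamma^2/16$. For $\gamma=1$, the Bayes 0–1 risk is $\frac12(1-\mathbb E|\bar\phi|)\ge\frac12(1-\sqrt{3/4})>\frac1{16}$. □

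Each population below contains a crowd $S$ of size $k$ with $P_S=P_\theta^\beta$, where $0<\beta\le\frac12$.

**Population I** ($m\le k$ and $qk\le K$). Let $g=\lfloor k/m\rfloor$ and $\lambda=\beta k/(mg)\le2\beta$. For every $(j',a)\in[m]\times[q]$, create $g$ sources with density
$$1-\lambda+\lambda m\,\mathbf 1\{j=j'\}(1+\tilde y\sigma_a).$$
All other sources have law $U$. The crowd $S$ consists of the sources of types $(j',\theta_{j'})$ for $j'\in[m]$, together with $k-mg$ uniform sources. Averaging their densities gives $P_S=P_\theta^\beta$.

The source laws do not depend on $\theta$, so their data carry no information about it. Each source has $\chi^2(P_i\|U)\le2\lambda^2m\le8\beta^2m$. Since $P_S$ has density at least $\frac12$,
$$\Gamma\le1+8\beta^2m,\qquad v_S\le16\beta^2m. \tag{13}$$
If $m=1$, then $v_S=0$.

**Population II** ($q=2$ and $4k\le K$). Let $\alpha=2k/K$. Independently give each source the law $P_\theta^\beta$, $P_\theta^{-\beta}$ or $U$, with probabilities $\alpha$, $\alpha$ and $1-2\alpha$. Condition on there being at least $k$ sources of the first kind, and let $S$ consist of the first $k$ of them. This event is independent of $\theta$, and by Chernoff's bound it has probability at least $1-e^{-k/4}$. All features are uniform, $\Gamma\le2$ and $v_S=0$.

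Put $\rho=t\beta^2$. Before conditioning, and given $\theta$, the $\chi^2$-divergence of one source's $t$ examples from $U^t$ is
$$2\alpha^2\big[(1+\beta^2)^t+(1-\beta^2)^t-2\big]\le4\alpha^2(\cosh\rho-1)\le2\alpha^2\rho^2e^\rho.$$
The quantity $1+\chi^2$ multiplies over independent sources, and conditioning increases it by a factor of at most $(1-e^{-k/4})^{-2}$. Since $\mathrm{KL}\le\ln(1+\chi^2)$, for $k\ge3$ the sources contribute information at most
$$4k\alpha\rho^2e^\rho+4e^{-k/4}. \tag{14}$$

### Proof of Theorem 6

Take $P_0=P_\theta^1$ and $\beta=128\varepsilon\le\frac14$. The class consists of the classifiers $(1+\phi_{\theta'})/2$ for $\theta'\in[q]^m$. Each such classifier $f$ has excess risk $\beta\,r(f)$ under $P_S=P_\theta^\beta$. With $e_S$ as in Corollary 5, it follows that $r_S^\varepsilon(t)\le2(\varepsilon+e_S)/\beta$.

Hoeffding's maximal inequality gives $\mathbb Ee_S\le\sqrt{\ln(2q^m)/(2kt)}\le\sqrt{M/(kt)}$. So $M\le\varepsilon^2k$ implies $\mathbb Er_S^\varepsilon(t)\le\frac1{32}$. By Lemma 11, it remains to arrange $M\le\varepsilon^2k$ with total information at most $M/6$.

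(a) Use Population I with
$$m=\lfloor\Gamma_0/(16\beta^2)\rfloor,\qquad k=\lceil m\ln K/\varepsilon^2\rceil,\qquad q=\lfloor K/k\rfloor.$$
Then $M\le\varepsilon^2k$, and $\Gamma\le\Gamma_0$ by (13). For large $c'$ we have $q\ge\sqrt K$, so $M\ge\Gamma_0\ln K/(64\beta^2)$. The information is at most $n_0$, which is at most $M/6$ for small $c$.

(b) Use Population II with $k=\lceil K^{1/4}\rceil$ and $m=\lfloor\varepsilon^2k\rfloor$. For small $c$ we have $\rho\le\frac14\ln K$. For large $c'$, the quantity (14) is then at most $1$, and $n_0+1\le K^{1/5}+1\le M/6$.

In both cases the expected gap, averaged over the random instance, is at least $\frac1{16}-\frac1{32}$. Some instance therefore attains it. □

### Proof of Theorem 8

We will choose $M\le3T$. Take $P_0=P_\theta^\gamma$ with $\gamma^2=M/(12T)\le\frac14$. Let $\mathcal A$ be least squares over $\{(1+\gamma\phi_{\theta'})/2:\theta'\in[q]^m\}$. For each $j$, it selects an index $a$ maximizing $\sum\tilde y\sigma_a$ over the examples with first coordinate $j$.

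**The crowd learns quickly.** Fix $j'$ and $a\ne\theta_{j'}$, and let $\xi=\mathbf 1\{j=j'\}\,\tilde y(\sigma_a-\sigma_{\theta_{j'}})/2$. Under $P_\theta^\beta$, it equals $\pm1$ with probability $(1\mp\beta)/(4m)$. With $e^\eta=\sqrt{(1+\beta)/(1-\beta)}$,
$$P_S[e^{\eta\xi}]=1-\frac{1-\sqrt{1-\beta^2}}{2m}\le1-\frac{\beta^2}{4m}.$$
Apply the AM–GM inequality across the members of $S$, followed by Chernoff's bound. Coordinate $j'$ is wrong at time $t$ with probability at most $\min\{1,qe^{-kt\beta^2/(4m)}\}$. The sum of this over $t$ is at most $4m(1+\ln q)/(k\beta^2)\le10M/(k\beta^2)$.

A wrong coordinate adds $\gamma^2/(2m)$ to the user's risk. So if $kT\beta^2\ge160M$, the crowd's expected cumulative excess risk is at most $T\gamma^2/32$. The user's examples contribute information at most $M/12$. If the sources also contribute at most $M/12$, then Lemma 11 gives, on average over the instance,
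$$\mathbb ER_S(T)\ge\frac{T\gamma^2}{16}-\frac{T\gamma^2}{32}=\frac M{384}. \tag{15}$$

**The diversity and logarithmic terms.** Use Population I with $\beta=\gamma$, so that $b_S=0$. The condition $kT\beta^2\ge160M$ holds because $k\ge1920$. Take
$$q=\min\{\lfloor K/k\rfloor,\lfloor e^T\rfloor\},\qquad m=\max\Big\{1,\Big\lfloor\min\Big\{k,\ \frac{3T}{\ln q},\ \sqrt{\frac{3vT}{4\ln q}}\Big\}\Big\rfloor\Big\}.$$
Then $M\le3T$. Also $v_S\le v$, by (13) or because $m=1$. Since $\ln q=\Omega(\min\{L_k,T\})$, (15) gives
$$\mathbb ER_S(T)=\Omega\big(\min\{T,\ kL_k,\ L_k+\sqrt{vL_kT}\}\big). \tag{16}$$

**The bias term.** Use Population II with the largest $m$ such that
$$M=m\ln2\le\min\{3T,\ 12Tb,\ 10^{-8}kL_k\}.$$
If no $m\ge1$ qualifies, then $\min\{T,Tb,kL_k\}=O(1)$ and (16) already proves the theorem. Otherwise set $\beta^2=160M/(kT)\le\gamma^2$. Both $P_0$ and $P_S$ have density at least $\frac12$, so $b_S\le(\gamma-\beta)^2/2\le b$.

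At time $T$ we have $\rho=160M/k\le1.6\cdot10^{-6}L_k$, while $\alpha=2e^{1-L_k}$. Using $L_ke^{-L_k/2}\le2/e$, we get $\alpha\rho e^\rho\le6.4\cdot10^{-6}$. Thus (14) equals $640M\alpha\rho e^\rho+4e^{-k/4}\le M/12$, and (15) gives
$$\mathbb ER_S(T)=\Omega(\min\{T,\ Tb,\ kL_k\}). \tag{17}$$

The larger of (16) and (17) is of the claimed order, and some instance attains the average. □
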